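# Few-Shot Optimality Forces Disentanglement: Generalization and Identifiability in Sparse Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled representations are thought to help sparse predictors generalize, and training with sparse predictors is thought to disentangle. Existing proofs of the second claim count the features used by each task and assume unlimited data per task. In practice, one fits a Lasso to a few examples and minimizes held-out error. We analyze this practical objective for regression tasks that depend on $s\ll m$ of $m$ correlated factors, with $n\asymp s\log(m/s)$ examples per task. We prove a sharp lower bound on the test error in terms of the correlations between learned features and true factors. It holds for every tuning of the Lasso and for nonlinear encoders of unknown width, under regularity conditions on their output distribution. Roughly, features whose correlation with the factors is at most $\rho$ need $1/\rho^2$ times as many examples. As a consequence, an encoder asymptotically minimizes the meta-learning loss if and only if its mean correlation coefficient tends to one and it is not needlessly wide.

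## 1. Introduction

A standard argument for disentanglement is that each downstream task involves few factors of variation, so that a representation which separates them makes new tasks easy to learn (Bengio et al., 2013). The empirical evidence is mixed (Locatello et al., 2019; van Steenkiste et al., 2019).

Lachapelle et al. (2023) gave this argument two separate formalizations. They argued that a sparsity constraint reduces variance without adding bias when the representation is disentangled. They also proved that a representation is disentangled if it fits infinitely many tasks perfectly, using no more features on each than the ground truth does.

Their algorithms differ from this theorem. They use an $\ell_1$ penalty, normalized features and finite datasets, and their meta-learning variant minimizes held-out error. The authors conjectured that the meta-learning formulation also admits an identifiability result (their Appendix D.3). The usual proof strategy is not available there. It starts from a perfect fit and deduces that the learned features are linear in the true ones, but with few examples per task no representation fits perfectly.

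We take a different route. We determine how much few-shot error any given amount of entanglement must cause, and deduce identifiability from that. In our setting, the two synergies become the two directions of one equivalence.

### 1.1 Contributions

1. We lower bound the test error of every Lasso solution, on every regular encoder, by an explicit function of feature–factor correlations. The bound is attained for every profile of correlations (Theorem 2.5).
2. We prove that the asymptotic minimizers of the Lasso meta-learning objective are exactly the asymptotically disentangled encoders of moderate width (Theorem 3.1). This establishes a squared-loss version of the conjecture above. Finitely many tasks suffice (Corollary 3.2).
3. We give a non-asymptotic guarantee for the population version of the bi-level $\ell_1$ relaxation of Lachapelle et al. (2023), assuming only second-moment conditions on the features (Theorem 3.4).

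### 1.2 Background

Let $x$ be a random observation, $f(x)\in\mathbb R^m$ its ground-truth factors and $g(x)\in\mathbb R^M$ a learned representation, with $M\ge m$. All coordinates are centered with unit variance, as after batch normalization without learned scale or shift.

**Definition 1.1** (Measures of disentanglement). Set
$$\rho_j=\max_{k\le M}|\mathbb Ef_jg_k|,\qquad \bar\rho=\frac1m\sum_j\rho_j,\qquad \mathrm{MCC}(g)=\max_{\pi}\frac1m\sum_j|\mathbb Ef_jg_{\pi(j)}|,$$
where $\pi$ ranges over injections $[m]\to[M]$.

The mean correlation coefficient (MCC) equals one exactly when every factor appears, up to sign, as its own coordinate of $g$. Clearly $\mathrm{MCC}\le\bar\rho$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Their empirical versions on the training set are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. A constant $K\ge2$ is fixed throughout. "With high probability" means with probability tending to one.

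## 2. Entanglement Has a Price in Few-Shot Learning

### 2.1 Task & data generating process

A task is a random vector $w\in\mathbb R^m$. Its training set consists of $n$ independent pairs $(x,y)$ with
$$y=w\cdot f(x)+\sigma\varepsilon,$$
where $\varepsilon\sim\mathcal N(0,1)$ and $w,x,\varepsilon$ are independent.

**Assumption 2.1** (Sparse tasks). We have $w_j=\mathbf 1_{j\in S}\,\xi_j/\sqrt s$ with $1\le s\le m/(2K)$. The $\xi_j$ are independent of $S$ and are i.i.d. copies of an almost surely nonzero $\xi$ with $\mathbb E\xi^2=1$ and all moments finite. For every $j$,
$$\mathbb P(j\in S)=s/m,\qquad \mathbb P(j\in S\mid S\setminus\{j\})\le Ks/m .$$

**Definition 2.2** (Regular encoder). A measurable encoder $g$ of width $M\ge m$ is *normalized* if its coordinates are centered with unit variance and $\mathrm{Cov}(g)\preceq KI$. Let $\phi$ be its whitened output, that is, an orthonormal basis of $\mathrm{span}(g_1,\dots,g_M)$. A normalized encoder is *regular* if $M\le m^K$ and
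$$\mathbb E\,e^{u(H(\phi)-\mathbb EH(\phi))}\le e^{Ku^2/2}\tag{1}$$
for all $u\in\mathbb R$ and all convex 1-Lipschitz functions $H$.

**Assumption 2.3** (Factors). The encoder $f$ is regular and $\mathrm{Cov}(f)\succeq I/K$.

**Assumption 2.4** (Few-shot regime). As $m\to\infty$, the noise level $\sigma$ and the law of $\xi$ stay fixed, and
$$(\log m)^5\le s=o(m),\qquad \frac{n}{2s\log(m/s)}\to\alpha\in(0,\infty),\qquad \sum_{i,j}|\mathrm{Cov}(\mathbf 1_{i\in S},\mathbf 1_{j\in S})|=o(s^2).$$

In particular $n=o(m)$, so each task has far fewer examples than there are factors.

The task-specific predictor is $a\cdot g$, with
$$\hat a\in\operatorname*{arg\,min}_{a\in\mathbb R^M}\ \tfrac12\|y-a\cdot g\|_n^2+\lambda\|a\|_1 .\tag{2}$$
More generally, we call $a$ a *Lasso solution* if every vector of smaller $\ell_1$ norm has larger training error. This includes the minimizers of (2) for all $\lambda>0$, the square-root Lasso and minimum-$\ell_1$ interpolation. A *Lasso rule* $A$ is any measurable choice of a Lasso solution, for instance by cross-validation.

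The excess test error is $R(a)=\|w\cdot f-a\cdot g\|^2$. Let $R_{\min}(g)$ be its infimum over all Lasso solutions. Let $\mathcal L(g,A)$ be its expectation, over tasks and training sets, under the rule $A$. We write $\mathcal L(g,\lambda)$ when the rule is (2) with a deterministic $\lambda$.

### 2.2 A sharp lower bound on the test error

Define
$$\psi(t)=\mathbb E\min(\xi^2,t),\qquad \Psi_g(t)=\frac1m\sum_j\psi(t/\rho_j^2),\qquad \alpha_g=\frac{n}{2s\log(M/n)},$$
with $\psi(\infty)=1$. Under Assumption 2.4, $\log(M/n)\sim\log(M/s)$ and $\alpha_g\le\alpha_f\to\alpha$.

For $\sigma>0$, let $r_g$ and $r_*$ be the solutions in $(0,1]$ of
$$r_g=\Psi_g\!\left(\frac{\sigma^2+r_g}{\alpha_g}\right),\qquad r_*=\psi\!\left(\frac{\sigma^2+r_*}{\alpha}\right).\tag{3}$$
They exist and are unique because, by concavity, $(\sigma^2+\Psi_g(t))/t$ decreases strictly from $\infty$ to $0$, and likewise for $\psi$.

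**Theorem 2.5** (The price of entanglement). *Let Assumptions 2.1, 2.3 and 2.4 hold with $\sigma>0$. Every sequence of regular encoders satisfies*
$$R_{\min}(g)\ge r_g-o_P(1).$$
*Moreover, $\inf_\lambda\mathcal L(g,\lambda)=r_g+o(1)$ in each of the following cases.*

*(a) $\bar\rho\to1$ and $\alpha_g\to\alpha$. In this case $r_g\to r_*$.*

*(b) $(f,f')(x)$ is standard Gaussian in $\mathbb R^{2m}$, the numbers $\rho_j\in[0,1]$ are arbitrary, and $g$ has the $2m$ coordinates $\rho_jf_j\pm\sqrt{1-\rho_j^2}\,f'_j$.*

If all $\rho_j$ equal $\rho$, then $r_g$ is the error of the true factors with $\alpha$ replaced by $\rho^2\alpha_g$. Entanglement therefore wastes at least a fraction $1-\rho^2$ of the training set. For example, mixing independent Gaussian factors by $k\times k$ Hadamard blocks multiplies the required sample size by at least $k$.

Without noise, the bound takes a simpler form.

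**Corollary 2.6.** *Let Assumptions 2.1, 2.3 and 2.4 hold with $\sigma=0$. If $g$ is regular and $R_{\min}(g)\to0$ in probability, then*
$$n\ge(1-o(1))\,\frac{2s\log(M/s)}{\bar\rho^{\,2}} .$$

The proofs are in Appendix A. They combine two effects.

**Shrinkage.** With infinite data, the Lasso leaves a residual of at least about $\min(|w_j|,\lambda/\rho_j)$ along a typical active factor $j$. To prove this for arbitrary features, we delete factor $j$ from the task. The features that remain relevant span a small subspace, which is almost orthogonal to $f_j$. We then restore $w_j$ and use the monotonicity of convex projections.

**Spurious fitting.** A smaller penalty does not remove this shrinkage. Since $M\gg n$, chance correlations interpolate a fixed residual $e$ at $\ell_1$ cost about $\|e\|/\tau$, where $\tau=\sqrt{2\log(M/n)/n}$. Beyond a certain point, this is cheaper than fitting more of the signal. We show that no Lasso solution beats the population Lasso whose penalty is $\tau$ times its own root mean squared error. Combining the two effects gives (3).

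## 3. Sparse Meta-Learning for Disentanglement

### 3.1 Main identifiability result

Up to the constant $\sigma^2$, the meta-learning problem is
$$\min_{g\text{ regular},\ A\text{ Lasso rule}}\ \mathcal L(g,A).\tag{4}$$
This is the bi-level meta-learning problem of Lachapelle et al. (2023), with squared loss and a Lasso inner problem.

We assume $r_*<1$, which says that the true factors allow better predictions than the constant zero. This holds for all $\alpha$ and $\sigma$ when $\xi$ is unbounded, for instance Gaussian.

**Theorem 3.1** (Few-shot optimality is equivalent to disentanglement). *Let Assumptions 2.1, 2.3 and 2.4 hold, with $\sigma>0$ and $r_*<1$. The optimal value of (4) tends to $r_*$. There is a constant $c>0$ such that, uniformly over regular encoders and Lasso rules,*
$$\mathcal L(g,A)\ \ge\ r_*+c\,\big(1-\mathrm{MCC}(g)\big)-o(1).\tag{5}$$
*A sequence of regular encoders satisfies $\inf_A\mathcal L(g,A)\to r_*$ if and only if*
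$$\mathrm{MCC}(g)\to1\qquad\text{and}\qquad\frac{\log(M/s)}{\log(m/s)}\to1 .$$

**Corollary 3.2** (Finitely many tasks). *In the same setting, consider $N\ge2$ candidate pairs $(g,A)$ with $g$ regular, one of which has loss tending to $r_*$. Draw $T$ independent tasks, each with $n$ training examples and one test example. Select a candidate with the smallest average squared test error. If $T/\log N\to\infty$, the MCC of the selected encoder tends to one in probability.*

The proofs are in Appendix B.

**Features of the result.** The objective contains no count of features and no knowledge of the true support sizes. The encoder need not be linearly equivalent to $f$, and it need not represent any task exactly. The factors may be dependent or Gaussian. The weights may be discrete, which the intra-support variability assumption of Lachapelle et al. (2023) excludes.

Those authors also point out that held-out goodness of fit cannot select among equivalent representations. Inequality (5) shows that *few-shot* held-out error can. The benchmark $r_*$ depends only on $\alpha$, $\sigma$ and the law of $\xi$.

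### 3.2 Assumptions of Theorem 3.1

Regularity constrains only the distribution of $g(x)$, and says nothing about how $g$ is related to $f$. Condition (1) holds for every Gaussian output. By Talagrand's convex concentration inequality, it also holds, for suitable $K$, for every linear image of independent, standardized, uniformly bounded variables.

If $f$ is Gaussian, composing it with any measure-preserving map gives a regular encoder. The competitors in (4) thus include the usual counterexamples to unsupervised identifiability (Hyvärinen & Pajunen, 1999; Locatello et al., 2019).

The conditions on $S$ hold when factors enter tasks independently, and they allow moderate dependence. The covariance conditions hold with $K=19$ for the matrix $(0.9^{|i-j|})_{i,j}$ used by Lachapelle et al. (2023). They exclude a component shared by all features, and some such restriction is necessary.

**Proposition 3.3** (The spectral bound cannot be dropped). *In the setting of Theorem 3.1, let $(f,f_0)(x)$ be standard Gaussian in $\mathbb R^{m+1}$ and fix $\rho\in(0,1)$. The encoder with coordinates $\rho f_j\pm\sqrt{1-\rho^2}f_0$ has $\mathrm{MCC}(g)=\rho$, yet $R_{\min}(g)\le r_*+o_P(1)$.*

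### 3.3 The multi-task relaxation

The multi-task algorithm of Lachapelle et al. (2023) evaluates its inner and outer losses on the same data. With infinitely many examples per task, its objective is $\sigma^2+\mathcal L_\infty(g)$, where
$$\mathcal L_\infty(g)=\mathbb E\,R(a_0),\qquad a_0\in\operatorname*{arg\,min}_a\ \tfrac12R(a)+\lambda\|a\|_1 .\tag{6}$$
Here we need neither concentration nor a bound on the width.

**Theorem 3.4** (Identifiability for the $\ell_1$ relaxation). *Let Assumption 2.1 hold, let $f$ and $g$ be normalized with $\mathrm{Cov}(f)\succeq I/K$, and let $\lambda=\sqrt{t/s}$ with $t>0$ and $\psi(t)<1$. If $\mathcal L_\infty(g)\le\mathcal L_\infty(f)+\delta$ for some $\delta\ge0$, then*
$$1-\mathrm{MCC}(g)\le C\big(\delta+(s/m)^{1/8}\big),$$
*where $C$ depends only on $K$, $t$ and the law of $\xi$.*

## 4. Related Work

**Disentanglement from task sparsity.** Following Lachapelle et al. (2023), Fumero et al. (2023) combine sparsity with feature sharing. Zheng et al. (2026) identify task-relevant latents by regularizing the task–latent structure. Park et al. (2026) treat nonlinear predictors of binary factors. These identifiability results constrain or minimize supports at the population level, whereas ours concerns the held-out error of a convex learner. Our result does not contain that of Lachapelle et al. (2023), which is exact at fixed $m$ and allows general likelihoods.

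**Benefits of a good basis.** Ng (2004) separates $\ell_1$ regularization from rotation-invariant learners. Maurer et al. (2013) bound the transfer risk of a learned sparse dictionary. Neither shows that a representation with near-optimal risk must contain the true factors.

**Risk of the Lasso.** For isotropic Gaussian $g=f$, the threshold $2s\log(m/s)$ is classical (Donoho & Tanner, 2009). In that case, (3) is the sparse analogue of known fixed-point equations (Bayati & Montanari, 2012; Celentano et al., 2023). Mesforush & Parhi (2026) compare the Lasso with a deterministic problem under a dual feasibility condition, when $n\asymp M$.

The closest lower bounds are those of Bellec (2018) and van de Geer (2018). Bellec identifies shrinkage bias and a minimal penalty as the two obstacles for the Lasso, and allows data-driven tuning. Those bounds concern a linear model in the given features and involve its compatibility constant. Ours compares different, possibly misspecified, representations of the same tasks.

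**Random polytopes.** Lemma A.6 is a form of the $\ell_1$ quotient property (Litvak et al., 2005; Wojtaszczyk, 2010; Guédon et al., 2019). Those works assume independent columns. We need dependent columns and the exact leading constant.

**Dictionary learning.** Problem (6) is a bi-level dictionary learning problem in $L^2$. Related guarantees are local (Gribonval et al., 2015), use a volume criterion (Hu & Huang, 2023), or assume approximate restricted isometry of the dictionaries compared (Nelson et al., 2026). Theorem 3.4 is approximate but global, and it allows coherent and linearly dependent learned features.

## 5. Conclusion

For sparse regression tasks and regular encoders, disentanglement is both necessary and, up to width, sufficient for optimal few-shot performance of the Lasso. Equation (3) gives the least possible cost of any partial entanglement.

The few-shot results are asymptotic and come with no rate. They assume scalar labels and a common input distribution, and they describe global near-minimizers rather than the output of gradient descent. The original conjecture was made for multiclass group Lasso SVM predictors, and that case remains open.

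# Appendix

## A. Proofs of Section 2

We work in $L^2$ of $(x,\varepsilon)$. Write $Fw=w\cdot f$, $Ga=a\cdot g$ and $e_a=y-Ga$, so that $\|e_a\|^2=\sigma^2+R(a)$. The operators $F$ and $G$ have norm at most $\sqrt K$. In particular $\sum_k\langle h,g_k\rangle^2\le K\|h\|^2$, and likewise for $f$.

Let $p=s/m$. The constants $C,c$ do not depend on $m$, on $g$, or on the auxiliary parameters $\delta$ and $I$ below, unless a subscript says so.

### A.1 The population Lasso

This subsection uses only Assumption 2.1 and that $f,g$ are normalized.

Let $\Pi$ be the projection onto the closed convex set $\mathcal C=\{h:|\langle h,g_k\rangle|\le\lambda\text{ for all }k\}$. A vector $a$ minimizes $\frac12\|h-Ga\|^2+\lambda\|a\|_1$ if and only if
$$h-Ga\in\mathcal C\quad\text{and}\quad\langle h-Ga,Ga\rangle=\lambda\|a\|_1,\tag{7}$$
and then $h-Ga=\Pi h$. Hence $R(a_0)=\|\Pi Fw\|^2$ in (6). This quantity is nondecreasing in $\lambda$. Like every convex projection, $\Pi$ satisfies
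$$\|\Pi h-\Pi h'\|^2\le\langle\Pi h-\Pi h',h-h'\rangle .\tag{8}$$
So $\Pi$ is monotone and 1-Lipschitz, and $\|\Pi h\|\le\|h\|$.

Let $w^{(j)}$ denote $w$ with its $j$-th coordinate set to zero.

**Lemma A.1** (Deleting a factor). *For every function $X\ge0$,*
$$\mathbb E[\mathbf 1_{j\in S}X(w^{(j)})]\le2Kp\,\mathbb EX(w).\tag{9}$$
*Suppose also that $\|\sum_jb_jh_j\|^2\le4K|b|^2$ for all $b$, and that each $v_j$ is a function of $w_j$ with $|v_j|\le|w_j|$. Then*
$$\mathbb E\,\Big|\,\Big\|\sum_jv_jh_j\Big\|^2-\sum_jv_j^2\|h_j\|^2\Big|\le C\sqrt p .\tag{10}$$

*Proof.* Given $w^{(j)}$, the event $j\in S$ has probability at most $Kp\le1/2$. On its complement, $w=w^{(j)}$. This proves (9).

With $V(w)=\sum_jv_jh_j$, the difference in (10) equals $\sum_{j\in S}v_j\langle h_j,V(w^{(j)})\rangle$. We have $\mathbb E|v|^2\le1$, and (9) gives
$$\mathbb E\sum_{j\in S}\langle h_j,V(w^{(j)})\rangle^2\le8K^2p\,\mathbb E\|V(w)\|^2\le Cp .$$
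Apply Cauchy–Schwarz. ∎

**Lemma A.2** (Restoring a factor). *Let $h\in L^2$ and $\delta\in(0,1)$. Let $J=\{k:|\langle\Pi h,g_k\rangle|>\delta\lambda\}$, let $P$ be the orthogonal projection onto $\mathrm{span}(g_k:k\in J)$, and let $\beta=\|Pf_j\|$. For every $u\neq0$,*
$$\operatorname{sign}(u)\,\langle\Pi(h+uf_j)-\Pi h,f_j\rangle\ge\min(|u|,\lambda/\rho_j)-\delta|u|-\beta\,(3|u|+u^2/\lambda).$$

*Proof.* By symmetry take $u>0$. Set $f^\perp=f_j-Pf_j$ and
$$b=\min\big(u,\,(1-\delta)\lambda/(\rho_j+\beta)\big).$$
The function $f^\perp$ is orthogonal to $g_k$ for $k\in J$, and $|\langle f^\perp,g_k\rangle|\le\rho_j+\beta$ for all $k$. Hence $\Pi h+bf^\perp\in\mathcal C$.

A minimizer $a$ for $h$ is supported in $J$, so the same $a$ satisfies (7) for $h+bf^\perp$. Therefore $\Pi(h+bf^\perp)=\Pi h+bf^\perp$. Since $u\ge b$, monotonicity gives
$$\langle\Pi(h+uf^\perp)-\Pi h,f^\perp\rangle\ge b(1-\beta^2)\ge b-\beta u .$$
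Because $\Pi$ is 1-Lipschitz, replacing both occurrences of $f^\perp$ by $f_j$ costs at most $2\beta u$.

Finally, with $v=\min(u,\lambda/\rho_j)$,
$$b\ge\frac{(1-\delta)v}{1+\beta v/\lambda}\ge v-\delta u-\beta u^2/\lambda .\qquad∎$$

**Proposition A.3** (Shrinkage). *Fix $t>0$ and let $\lambda=\sqrt{t/s}$. Let $v_j$ be $w_j$ clipped to $[-\lambda/\rho_j,\lambda/\rho_j]$, and let $\bar v_j$ be $w_j$ clipped to $[-\lambda,\lambda]$. Then $\mathbb E|v|^2=\Psi_g(t)$, $\mathbb E|\bar v|^2=\psi(t)$, and*
$$\mathbb E\big(|v|^2-\|\Pi Fw\|^2\big)_+\le Cp^{1/4},\tag{11}$$
$$\mathbb E\big(\|\Pi Fw\|^2-|\bar v|^2\big)_+\le Cp^{1/8}+C(1-\mathrm{MCC}(g))^{1/4}.\tag{12}$$

*Proof.* The two identities follow from $\mathbb P(j\in S)=s/m$.

*Lower bound.* Let $e=\Pi Fw$. Set $d_j=(|v_j|-\operatorname{sign}(w_j)\langle e,f_j\rangle)_+$ for $j\in S$, and $d_j=0$ otherwise. Let $J(w)$ and $\beta_j(w)$ be the quantities of Lemma A.2 for $h=Fw$. Applying that lemma with $h=Fw^{(j)}$ gives
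$$d_j\le|\langle\Pi Fw^{(j)},f_j\rangle|+\delta|w_j|+\beta_j(w^{(j)})\,(3|w_j|+w_j^2/\lambda).$$
For every $w$,
$$\sum_j\langle\Pi Fw,f_j\rangle^2\le K^2|w|^2,\qquad \sum_j\beta_j(w)^2\le K|J(w)|\le\frac{K^3s|w|^2}{\delta^2t}.$$
For $j\in S$, we have $3|w_j|+w_j^2/\lambda=(3|\xi_j|+\xi_j^2/\sqrt t)/\sqrt s$, and $\xi_j$ is independent of $(S,w^{(j)})$. So (9) yields $\mathbb E|d|^2\le C(p+\delta^2+p/\delta^2)$. Taking $\delta=p^{1/4}$,
$$\mathbb E|d|^2\le C\sqrt p .\tag{13}$$
Now
$$\|e\|^2\ge2\langle e,Fv\rangle-\|Fv\|^2\ge2|v|^2-2|v||d|-\|Fv\|^2 .$$
Together with (10) and (13), this proves (11).

*Upper bound.* The proof of (13) used only upper bounds on the moments of $\xi$, so it also applies to the task $\bar v$. Call the resulting vector $\bar d$. Let $\bar e=\Pi F\bar v$ and $u=w-\bar v$. Whenever $u_j\ne0$, we have $|\bar v_j|=\lambda\le\lambda/\rho_j$. Hence
$$\langle\bar e,Fu\rangle\ge\lambda\|u\|_1-|u||\bar d| .$$

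Let $\pi$ attain the MCC, and choose $\tilde g_j=\pm g_{\pi(j)}$ with $\langle\tilde g_j,f_j\rangle\ge0$. Set $D=\sum_ju_j(f_j-\tilde g_j)$. By (10),
$$\mathbb E\|D\|^2\le2(1-\mathrm{MCC}(g))+C\sqrt p .$$
Since $e\in\mathcal C$, we have $\langle e,Fu\rangle\le\lambda\|u\|_1+\|e\|\|D\|$. By (8),
$$\|e-\bar e\|^2\le\langle e-\bar e,Fu\rangle\le\|e\|\|D\|+|u||\bar d| .$$
The right side has mean at most $Cp^{1/4}+C(1-\mathrm{MCC}(g))^{1/2}$. Finally $\|e\|^2\le\|F\bar v\|^2+2\|e\|\|e-\bar e\|$, so (12) follows from (10) and Cauchy–Schwarz. ∎

### A.2 Technical lemmas on the training sample

In this subsection and the next, $g$ is regular, Assumptions 2.3 and 2.4 hold, and $w$ is deterministic with $|w|\le2$. Set
$$L=2\log(M/n),\qquad\tau=\sqrt{L/n}=(\alpha_gs)^{-1/2}.$$
Then $L\to\infty$, and $L\le2n^{1/5}$ for large $m$, so $\tau\to0$. By (1), $Ga$ has sub-Gaussian norm at most $C\|Ga\|$, and $y$ has bounded sub-Gaussian norm.

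We use three standard facts.

- **(F1)** Let $X$ be centered with bounded sub-exponential norm, for instance a centered product of two variables with bounded sub-Gaussian norms. Then $\log\mathbb Ee^{uX}=\frac12u^2\mathrm{Var}X+O(|u|^3)$ for $|u|\le c$. The mean of $n$ independent copies exceeds $z$ in absolute value with probability at most $2e^{-cn\min(z,z^2)}$ (Vershynin, 2018, §2.7–2.8).
- **(F2)** Let $\Gamma$ be an $n\times d$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-z^2}$, all unit vectors $u$ satisfy $\big||\Gamma u|-\sqrt n\big|\le C(\sqrt d+z)$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** If $L\to\infty$ and $L^{-1}\log\mathbb Ee^{LuX}\to u^2/2$ for every real $u$, then $\liminf L^{-1}\log\mathbb P(X>b)\ge-b^2/2$ for every $b>0$ (Gärtner–Ellis; Dembo & Zeitouni, 1998, Theorem 2.3.6).

We also note that if $k\tau^2\to\gamma\in(0,\infty)$, then $k=o(n)$ and
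$$\log\binom Mk\le k\log(eM/k)=(1+o(1))\,\gamma n/2 .\tag{14}$$

**Lemma A.4** (Restricted eigenvalue). *Let $J_0\subset[M]$ be deterministic with $|J_0|=O(\tau^{-2})$. For large $m$, with probability at least $1-e^{-cn}$, all $a$ satisfy*
$$\|Ga\|\le2\|Ga\|_n+C\tau\|a_{J_0^c}\|_1 .$$

*Proof.* By (F2), on any fixed subspace of $\mathrm{span}(g)$ of dimension $o(n)$, the norms $\|\cdot\|$ and $\|\cdot\|_n$ agree within a factor 2, except with probability $2e^{-c_0n}$. Let $k=\lfloor c_0\tau^{-2}\rfloor$. By (14), this holds simultaneously for all $Ga$ with at most $k$ nonzero coefficients outside $J_0$.

As in Candès et al. (2006), split $J_0^c$ into blocks $B_1,B_2,\dots$ of size $k$, in decreasing order of the magnitudes of the coefficients of $a$. Then $\sum_{i\ge2}|a_{B_i}|\le\|a_{J_0^c}\|_1/\sqrt k$. So these blocks together contribute at most $C\tau\|a_{J_0^c}\|_1$ to either norm. Apply the norm comparison to the remaining part, supported on $J_0\cup B_1$. ∎

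The next two lemmas have matching leading constants. This is what makes Theorem 2.5 sharp.

**Lemma A.5** (Chance correlations gain at most $\tau$). *Let $\omega$ be a deterministic function of $(x,\varepsilon)$ with $\|\omega\|\le1$ and bounded sub-Gaussian norm. Let $J_0$ be as in Lemma A.4 and fix $C_0$. Uniformly over $a$ with $\tau\|a\|_1\le C_0$ and $\|Ga\|\le C_0$,*
$$|\langle\omega,Ga\rangle_n-\langle\omega,Ga\rangle|\le\tau\|a_{J_0^c}\|_1+o_P(1).$$

*Proof.* Let $\zeta_k=\langle\omega,g_k\rangle_n-\langle\omega,g_k\rangle$, so that the left side is $|\zeta\cdot a|$. Fix $\delta\in(0,1)$.

*Step 1: variances.* Let $J_1=\{k:\mathbb E\omega^2g_k^2>1+\delta\}$ and $Q=(\sum_{k\in J_1}g_k^2)^{1/2}$. This is a convex $\sqrt K$-Lipschitz function of $\phi$, so $\|Q-\mathbb EQ\|_{L^4}\le C$ by (1). Therefore
$$\sqrt{(1+\delta)|J_1|}\le\|\omega Q\|\le\mathbb EQ+C\le\sqrt{|J_1|}+C,$$
and $|J_1|\le C/\delta^2$.

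*Step 2: clipping.* Let $k\notin J_1$. Use $z_+^2\le2e^{uz}/u^2$ with $u=n\tau$, together with (F1). For large $m$,
$$\mathbb E\big(|\zeta_k|-(1+\delta)\tau\big)_+^2\le\frac4{nL}\,e^{-(1+\delta)L/2+C\tau L}\le\frac4{ML}.$$
Let $\zeta'$ vanish on $J_0\cup J_1$, and elsewhere let it equal $\zeta$ clipped at $\pm(1+\delta)\tau$. Then
$$\mathbb E|\zeta-\zeta'|^2\le C|J_0\cup J_1|/n+4/L\to0 .$$

*Step 3: large coefficients.* The features may be linearly dependent, so $|a|$ need not be bounded. We treat its largest entries separately.

Fix an integer $I$. For $0\le i<I$, let $k_i=2^i\lfloor4^{-I}\tau^{-2}\rfloor$ and $\gamma_i=k_i\tau^2$. For large $m$, $\gamma_i\in[4^{-I}/2,\,2^{-I}]$.

Take a $\frac12$-net of the unit sphere in the span of each set of $k_i$ features. By (14), these nets have at most $5^{k_i}\binom M{k_i}\le e^{\gamma_in}$ points in total. By (F1) and a union bound, with high probability,
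$$|\zeta\cdot b|\le C\sqrt{\gamma_i}\,\|Gb\|\quad\text{for all }i<I\text{ and all }k_i\text{-sparse }b .$$

Let $a^*_1\ge a^*_2\ge\cdots$ be the sorted magnitudes of $a$. Since $l\,a_l^*\le\|a\|_1$,
$$\sum_ik_i\sum_{l>k_i}(a_l^*)^2\le2\sum_ll\,(a_l^*)^2\le2\|a\|_1^2 .$$
So for some $i$, the split $a=b+b'$ into the $k_i$ largest entries and the rest satisfies $\gamma_i|b'|^2\le2C_0^2/I$. For this split,
$$|\zeta\cdot b|\le C\sqrt{\gamma_i}\,(C_0+\sqrt K|b'|)\le CI^{-1/2},$$
$$|\zeta\cdot b'|\le(1+\delta)\tau\|a_{J_0^c}\|_1+C2^I|\zeta-\zeta'| .$$
Let $m\to\infty$, and then $I\to\infty$ and $\delta\to0$. ∎

**Lemma A.6** (Chance correlations gain at least $\tau$). *Let $e$ be a deterministic function of $(x,\varepsilon)$ with bounded sub-Gaussian norm. With high probability, there is $a'$ such that $\|e-Ga'\|_n=0$ and $\tau\|a'\|_1\le\|e\|_n+o_P(1)$.*

*Proof.* Let $\Gamma=(g_k(x_i))_{i,k}$ and fix $\delta\in(0,1)$. For a unit vector $u\in\mathbb R^n$, write $u=u'+u''$, where $u'$ keeps the entries larger than $n^{-1/4}$ in magnitude. Set
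$$q=|u''|,\qquad z_u=\max\big(\tfrac14,\,(1-\delta)q\sqrt L\big),\qquad\Phi_u(Z)=\Big(\sum_{k\le M}(|Z_k|-z_u)_+^2\Big)^{1/2}.$$
The function $\Phi_u$ is convex and 1-Lipschitz.

*Step 1: the mean.* We claim that for large $m$, uniformly in $u$,
$$\mathbb E\,\Phi_u(\Gamma^\top u)^2\ge(\delta/8)^2\,n\,e^{\delta L/4}.\tag{15}$$
If $z_u=1/4$, each coordinate has unit variance and so contributes at least $9/16$. Since $M=ne^{L/2}$, this gives (15).

Otherwise $q\sqrt L\ge1/4$. By independence and Jensen's inequality, replacing $\Gamma^\top u$ by $\Gamma^\top u''$ can only decrease the left side of (15). Let $X=(\Gamma^\top u'')_k/(q\sqrt L)$. We have
$$\max_i\sqrt L\,|u_i''|/q\le4Ln^{-1/4}\to0 .$$
By (F1), the hypothesis of (F3) therefore holds along every sequence of choices of $(u,k)$. So, uniformly for large $m$,
$$\mathbb P(X>1-\delta/2)\ge e^{-(1-\delta/2)L/2}=(n/M)\,e^{\delta L/4}.$$
On this event the $k$-th coordinate exceeds $z_u$ by at least $\delta/8$. Summing over $k$ gives (15).

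*Step 2: concentration.* Reveal the examples one at a time, as in Kasiviswanathan & Rudelson (2019, Lemma C.11). Given the past, the $i$-th Doob martingale difference of $\Phi_u(\Gamma^\top u)$ is a centered, convex, $\sqrt K|u_i|$-Lipschitz function of $\phi(x_i)$. By (1), $\Phi_u(\Gamma^\top u)$ is sub-Gaussian about its mean, with variance proxy $K^2$. Together with (15), this gives
$$\Phi_u(\Gamma^\top u)\ge c_\delta\sqrt n\,e^{\delta L/8}$$
except with probability $\exp(-c_\delta ne^{\delta L/4})$.

*Step 3: all directions.* Take an $e^{-L/4}$-net of the unit sphere of $\mathbb R^n$, of size $e^{O(nL)}$. With high probability, Step 2 holds at every net point, and $\|\Gamma\|_{\rm op}\le C\sqrt M$ by (F2).

Let $\bar u$ be any unit vector and $u$ its nearest net point. Then $|\Gamma^\top(\bar u-u)|\le C\sqrt n$, so $\Phi_u(\Gamma^\top\bar u)>0$. That is, $\|\Gamma^\top\bar u\|_\infty>z_u$.

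Let $b\in\mathbb R^n$ list the training values of $e$. We have $\tau|b|=\sqrt L\|e\|_n$, $\|b\|_\infty=O_P(\sqrt{\log n})$ and $\|u'\|_1\le n^{1/4}$. Thus, uniformly in $\bar u$,
$$\tau\,\bar u\cdot b\le(q+e^{-L/4})\sqrt L\,\|e\|_n+\tau n^{1/4}\|b\|_\infty\le\Big(\frac{\|e\|_n}{1-\delta}+o_P(1)\Big)\|\Gamma^\top\bar u\|_\infty .$$
The map $\bar u\mapsto\|\Gamma^\top\bar u\|_\infty$ is the support function of the image of the unit $\ell_1$ ball under $\Gamma$. Hence $b=\Gamma a'$ for some $a'$ with $\tau\|a'\|_1\le\|e\|_n/(1-\delta)+o_P(1)$. Let $\delta\to0$. ∎

### A.3 Reduction to the population Lasso

**Theorem A.7.** *Let $\lambda/\tau\to\theta\in(0,\infty)$. Let $a_0$ be a population solution as in (6), and set $e_0=e_{a_0}$ and $\ell=\|e_0\|$.*

*(i) If $\liminf\ell>\theta$, then $R_{\min}(g)\ge R(a_0)-o_P(1)$.*

*(ii) If $\limsup\ell<\theta$, then $\|G(\hat a-a_0)\|=o_P(1)$, uniformly over the minimizers $\hat a$ of (2).*

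*Proof.* The quantities $\tau\|a_0\|_1$ and $\|Ga_0\|$ are bounded, and hence so is the sub-Gaussian norm of $e_0$.

Fix $\delta\in(0,1)$ and let $J_0=\{k:|\langle e_0,g_k\rangle|>\delta\lambda\}$. This set contains the support of $a_0$, and $|J_0|\le K\ell^2/(\delta\lambda)^2=O(\tau^{-2})$. By (7), every $a$ satisfies
$$\langle e_0,G(a-a_0)\rangle\le\lambda\|a_{J_0}\|_1+\delta\lambda\|a_{J_0^c}\|_1-\lambda\|a_0\|_1 .\tag{16}$$

*(i)* It suffices to consider Lasso solutions $a$ with $\|e_a\|\le\ell$. For these, $\|Ga\|\le C$. All error terms below are uniform over them. Set
$$\omega=e_0/\ell,\qquad D=\ell-\langle\omega,e_a\rangle=\langle\omega,G(a-a_0)\rangle\ge0,\qquad E=|\langle\omega,Ga\rangle_n-\langle\omega,Ga\rangle| .$$
Since $\|e_a\|\ge\ell-D$, we must show that $D=o_P(1)$. We bound $\|a\|_1$ from above and from below.

Let $a'$ interpolate $e_0$ as in Lemma A.6, and let $\mu=(1-\|e_a\|_n/\|e_0\|_n)_+$. The vector $a_0+\mu a'$ has training residual $(1-\mu)e_0$, so its training error is at most that of $a$. Because $a$ is a Lasso solution,
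$$\tau\|a\|_1-\tau\|a_0\|_1\le(\|e_0\|_n-\|e_a\|_n)_++o_P(1).$$
In particular, $\tau\|a\|_1\le C$ with high probability.

By the law of large numbers, $\|\omega\|_n=1+o_P(1)$ and $\langle\omega,e_a\rangle_n\ge\ell-D-E-o_P(1)$. Cauchy–Schwarz then gives $\|e_a\|_n\ge\ell-D-E-o_P(1)$. Hence
$$\tau\|a\|_1-\tau\|a_0\|_1\le D+E+o_P(1).\tag{17}$$

On the other hand, Lemma A.5 gives $E\le\tau\|a_{J_0^c}\|_1+o_P(1)$. Adding this to $\tau/\lambda$ times (16),
$$\frac{\tau\ell}{\lambda}D+E\le\tau\|a\|_1-\tau\|a_0\|_1+C\delta+o_P(1).\tag{18}$$
The term $E$ cancels between (17) and (18), which leaves
$$(\tau\ell/\lambda-1)\,D\le C\delta+o_P(1).$$
The factor on the left is bounded below by a positive constant, and $\delta$ is arbitrary. So $D=o_P(1)$.

*(ii)* Comparing $\hat a$ with $0$ in (2) gives $\lambda\|\hat a\|_1\le\|y\|_n^2/2$ and $\|G\hat a\|_n\le2\|y\|_n$. On the event of Lemma A.4 for the empty set,
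$$\|G\hat a\|\le4\|y\|_n+C\|y\|_n^2 .\tag{19}$$
Thus Lemma A.5 applies to $\Delta=\hat a-a_0$ with high probability.

Choose $\delta$ so that $(1-3\delta)\theta>\limsup\ell$, and apply the lemma with $\omega=e_0/((1-3\delta)\theta)$. This gives
$$\langle e_0,G\Delta\rangle_n\le\langle e_0,G\Delta\rangle+(1-2\delta)\lambda\|\Delta_{J_0^c}\|_1+o_P(1).$$
Optimality of $\hat a$ gives
$$\tfrac12\|G\Delta\|_n^2\le\langle e_0,G\Delta\rangle_n+\lambda\|a_0\|_1-\lambda\|\hat a\|_1 .$$
Combining these with (16), and using $\Delta_{J_0^c}=\hat a_{J_0^c}$,
$$\tfrac12\|G\Delta\|_n^2+\delta\lambda\|\Delta_{J_0^c}\|_1\le o_P(1).$$
Lemma A.4 now yields $\|G\Delta\|=o_P(1)$. ∎

### A.4 Proof of Theorem 2.5 and Corollary 2.6

We return to random $w$. The sums $|w|^2$, $|v|^2$ and $|\bar v|^2$ each have variance at most
$$\mathbb E\xi^4/s+s^{-2}\sum_{i,j}|\mathrm{Cov}(\mathbf 1_{i\in S},\mathbf 1_{j\in S})|=o(1).$$
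So $|w|\to1$ in probability. For fixed $t$ and $\lambda=\sqrt{t/s}$, inequality (11) gives
$$R(a_0)\ge\Psi_g(t)-o_P(1).\tag{20}$$

Theorem A.7 holds along every deterministic sequence of tasks. It therefore holds uniformly over tasks that satisfy its hypotheses with a fixed margin, and we may apply it conditionally on $w$.

It suffices to argue along subsequences, so assume that $\alpha_g\to\bar\alpha\in[0,\alpha]$.

**The case $\bar\alpha=0$.** Take $\lambda=\tau/2$, so that $s\lambda^2\to\infty$. By (20) and monotonicity in $\lambda$, we have $R(a_0)\ge\psi(t)-o_P(1)$ for every $t$. Hence $R(a_0)\ge1-o_P(1)$. Theorem A.7(i) with $\theta=1/2$ gives $R_{\min}(g)\ge1-o_P(1)$, for any $\sigma\ge0$.

**Lower bound for $\bar\alpha>0$.** With $\lambda=\sqrt{t/s}$, we have $\theta^2=\bar\alpha t$. By (20) and Theorem A.7(i), for any $\sigma\ge0$,
$$\liminf\,(\sigma^2+\Psi_g(t))>\bar\alpha t\quad\Longrightarrow\quad R_{\min}(g)\ge\Psi_g(t)-o_P(1).\tag{21}$$

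Now let $\sigma>0$ and $t_g=(\sigma^2+r_g)/\alpha_g$. We may assume that $t_g\to\bar t\in(0,\infty)$. For $t=(1-\delta)\bar t$, concavity gives $\Psi_g(t)\ge(1-\delta)r_g-o(1)$. Hence
$$\sigma^2+\Psi_g(t)\ge\bar\alpha t+\delta\sigma^2-o(1).$$
Apply (21) and let $\delta\to0$.

**Attainment.** In both (a) and (b), we have $\alpha_g\to\alpha$ and $R(a_0)\le\Psi_g(t)+o_P(1)$ for every fixed $t$.

In case (a), this follows from (12) and Lemma B.1 below. Also $\Psi_g\to\psi$ pointwise, so $r_g\to r_*$.

In case (b), the encoder is regular, and $\mathcal C$ is defined by the constraints
$$\rho_j|\langle h,f_j\rangle|+\sqrt{1-\rho_j^2}\,|\langle h,f_j'\rangle|\le\lambda .$$
Thus $\Pi Fw=Fv$ and $R(a_0)=|v|^2$.

Take $t=(1+\delta)\bar t$. Concavity gives $\Psi_g(t)\le(1+\delta)r_g+o(1)$, so $\sigma^2+\Psi_g(t)\le\alpha t-\delta\sigma^2+o(1)$. By Theorem A.7(ii),
$$R(\hat a)\le(1+\delta)r_g+o_P(1).$$

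It remains to pass to expectations. Assumption 2.1 implies $\mathbb P(J\subset S)\le(Kp)^{|J|}$ for every set $J$. So each moment of $|w|$, and hence of $\|y\|_n$, is bounded. Inequality (19) holds, for all $w$, on an event of probability at least $1-e^{-cn}$. Off this event, we still have $\|G\hat a\|\le\|\hat a\|_1\le C\sqrt s\,\|y\|_n^2$.

Thus $\mathbb ER(\hat a)^2$ is bounded, and $\mathcal L(g,\lambda)\le(1+\delta)r_g+o(1)$. Letting $\delta\to0$ and using the lower bound proves Theorem 2.5. ∎

**Proof of Corollary 2.6.** Pass to a subsequence along which $\bar\rho\to\rho$ as well. By the first case above, $\bar\alpha>0$. By (21), $\limsup\Psi_g(t)\le\bar\alpha t$ for every $t>0$.

Fix $\eta>0$. Since $\psi(u)/u$ is nonincreasing, Jensen's inequality gives
$$\frac{\Psi_g(t)}t\ge\frac{\psi(t/\eta^2)}{t/\eta^2}\cdot\frac1m\sum_j\frac1{(\rho_j+\eta)^2}\ge\frac{\psi(t/\eta^2)}{t/\eta^2}\cdot\frac1{(\bar\rho+\eta)^2}.$$
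As $u\to0$, we have $\psi(u)/u\to\mathbb P(\xi\neq0)=1$. Letting $m\to\infty$, then $t\to0$, then $\eta\to0$ gives $\bar\alpha\rho^2\ge1$. ∎

## B. Proofs of Section 3

### B.1 A technical lemma

**Lemma B.1.** *Let $f,g$ be normalized with $\mathrm{Cov}(f)\succeq I/K$. Then $1-\mathrm{MCC}(g)\le4K(1-\bar\rho)$, and*
$$\Psi_g(t)\ge\psi(t)+\frac{\psi(2t)-\psi(t)}{4K}\,(1-\mathrm{MCC}(g)).$$
*If $\psi(t)<1$, then $\psi(t')>\psi(t)$ for all $t'>t$.*

*Proof.* Call $j$ good if $1-\rho_j<1/(4K)$. A good factor is at distance less than $(2K)^{-1/2}$ from its best feature, up to sign. Since $\|f_i\pm f_j\|\ge(2/K)^{1/2}$ for $i\ne j$, distinct good factors have distinct best features.

Extend this assignment to an injection on $[m]$. Every factor, good or not, then loses at most $4K(1-\rho_j)$ in correlation. This proves the first claim.

Next, $\rho^{-2}\ge2-\rho$ on $[0,1]$. By concavity, $\psi(t/\rho^2)\ge\psi(t)+(1-\rho)(\psi(2t)-\psi(t))$. Averaging over $j$ gives the second claim.

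The last claim holds because $\psi(t)<1$ means $\mathbb P(\xi^2>t)>0$. ∎

### B.2 Proof of Theorem 3.1

We have $t_f\to t_*:=(\sigma^2+r_*)/\alpha$ and $\psi(t_*)=r_*<1$. Since $\Psi_g\ge\psi$ and $\alpha_g\le\alpha_f$, we also have $t_g\ge t_f$. By Lemma B.1,
$$r_g=\Psi_g(t_g)\ge\Psi_g(t_f)\ge r_*+c\,(1-\mathrm{MCC}(g))-o(1),\qquad c=\frac{\psi(2t_*)-\psi(t_*)}{4K}>0 .\tag{22}$$

Since $R\ge0$, Theorem 2.5 gives $\mathcal L(g,A)\ge r_g-o(1)$. This holds along every sequence, hence uniformly, and (5) follows.

Theorem 2.5(a) shows that the two stated conditions are sufficient. Taking $g=f$ shows that the optimal value tends to $r_*$.

Conversely, suppose that $\inf_A\mathcal L(g,A)\to r_*$. Then $\mathrm{MCC}(g)\to1$ by (5). Since $r_g\ge r_f$, we have $t_g\ge t_f\alpha_f/\alpha_g$, and so
$$\psi(t_f\alpha_f/\alpha_g)\le r_g\le r_*+o(1).$$
The last claim of Lemma B.1 forces $\alpha_f/\alpha_g\to1$, which is the condition on the width. ∎

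### B.3 Proof of Corollary 3.2

Let $Z$ be the squared test error of a candidate on one task, and fix $B>0$.

If $|w|\le2$, every residual satisfies $\|e_a\|_{L^4}\le C(1+\|e_a\|)\le C\|e_a\|$, because $\|e_a\|\ge\sigma$. If also $\|e_a\|\ge b$ with $0\le b\le\sqrt{1+\sigma^2}$, then rescaling $e_a$ to have norm $b$ shows that $\mathbb E\min(e_a^2,B)\ge b^2-C/B$. By Theorem 2.5 and (22), uniformly over candidates,
$$\mathbb E\min(Z,B)\ge\sigma^2+r_*+c\,(1-\mathrm{MCC}(g))-C/B-o(1).\tag{23}$$

By Hoeffding's inequality and $T/\log N\to\infty$, the empirical means of $\min(Z,B)$ are all within $o_P(1)$ of their expectations. So every candidate's empirical loss is at least the right side of (23), up to $o_P(1)$.

For the candidate with $\mathbb EZ\to\sigma^2+r_*$, inequality (23) gives $\mathbb E(Z-B)_+\le C/B+o(1)$. Since $B$ is arbitrary, its empirical loss is at most $\sigma^2+r_*+o_P(1)$. The selected candidate does at least as well, so it satisfies $c\,(1-\mathrm{MCC}(g))\le C/B+o_P(1)$. Let $B\to\infty$. ∎

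### B.4 Proof of Proposition 3.3

Recall that $|a^+|+|a^-|=\max(|a^++a^-|,\,|a^+-a^-|)$. It follows that the least $\ell_1$ cost of the predictor $b\cdot f+b_0f_0$ is
$$\max\big(\|b\|_1/\rho,\ |b_0|/\sqrt{1-\rho^2}\big).$$
Use the penalty $\rho\lambda(n-1)/n$ in (2), and relax the problem by dropping the second entry of this maximum.

Rotate $\mathbb R^n$ so that the vector of training values of $f_0$ lies along the first axis. This preserves the joint law of the factors and the noise. In the relaxed problem, $b_0$ fits the first example exactly, and $b$ is the Lasso on $f$ with penalty $\lambda$ and the other $n-1$ examples.

By Theorem 2.5, a suitable $\lambda$ gives $|b-w|^2\to r_*$ in probability. The first example is independent of $b$ given $w$, so $b_0=O_P(n^{-1/2})$. Meanwhile,
$$\|b\|_1\ge|w|-|b-w|=1-\sqrt{r_*}-o_P(1).$$
With high probability the dropped entry is therefore inactive, and $(b,b_0)$ also solves the original problem. Its excess error is $|b-w|^2+b_0^2=r_*+o_P(1)$. The identity $\mathrm{MCC}(g)=\rho$ is immediate. ∎

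### B.5 Proof of Theorem 3.4

By (11), $\mathcal L_\infty(g)\ge\Psi_g(t)-Cp^{1/4}$. By (12), $\mathcal L_\infty(f)\le\psi(t)+Cp^{1/8}$. Hence $\Psi_g(t)-\psi(t)\le\delta+Cp^{1/8}$, and Lemma B.1 concludes the proof. ∎
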